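\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\defect}{def}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\title{Functorial Clustering and a Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Clustering, hierarchical clustering, functoriality, bootstrap, replicability, Harris inequality.}
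\subjclass[2020]{Primary 62H30; Secondary 60E15, 62G09}

\begin{document}

\begin{abstract}
We prove a law of large numbers for every clustering scheme that is functorial under inclusions of data sets, and for every population. For most sample sizes, once a bounded number of sample points has been deleted, the large clusters are essentially deterministic: they lie in fixed disjoint regions of the population and have fixed sizes and distributions. The bound does not depend on the scheme, the population, the dimension or the sample size. The same clusters are found by keeping the finest clustering among a bounded number of random subsamples. We also show that a clustering which withstands all small deletions is reproducible as it stands. The main tool is a correlation inequality for functions that are only approximately monotone.
\end{abstract}

\maketitle

\section{Introduction}

A clustering is computed from a sample, but it is usually read as a statement about the population behind the sample. This reading is justified only if a second sample would have produced the same clusters. Deciding when that happens is one of the basic problems in the statistical theory of clustering \cite{vLBD}.

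In \cite{CM08}, Carlsson and M\'emoli answered Kleinberg's impossibility theorem \cite{Kle} by proposing \emph{functoriality} as the organizing principle of the subject. They proved convergence under sampling for one scheme, single linkage. In their Section 6 they suggested something much broader: for \emph{any} scheme that is functorial under inclusions, comparing the clusterings of random subsamples should distinguish real features from artifacts. They proved no statistical statement to this effect. Here we prove one, with no further assumption on the scheme beyond measurability, and none on the population.

Our approach rests on two ideas.

\medskip
\noindent{\bf Trimming:} A functorial scheme can produce large clusters that are pure accidents. We show that, away from a small set of sample sizes, all such accidents can be blamed on a \emph{bounded} number of points. These can be found from the data. One charges a fixed price for each deleted point, and deletes so as to minimize the total price plus the number of pairs that remain clustered together.

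\medskip
\noindent{\bf Correlation:} For a functorial scheme, the event that two points lie in the same cluster is increasing in the sample. After trimming it is still nearly increasing, and so is the event that the two points lie in \emph{different} large clusters. The two events are disjoint. We extend Harris' inequality \cite{Harris} to nearly increasing functions, and conclude that one of the two is improbable. Which one it is depends only on the two points.

\medskip
The results, stated precisely in Section \ref{sec:results}, are as follows. They hold for all but a small fraction of the sample sizes in any window $[N,(1+\delta)N]$, once $N$ exceeds a threshold that is independent of the scheme and the population.

(a) After a bounded number of deletions, the large clusters lie in fixed disjoint regions of the population, one to a region, with fixed sizes and distributions. For a hierarchical scheme this holds at any finite list of scales simultaneously.

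(b) A bootstrap finds these clusters with a bounded number of calls to the scheme.

(c) If no small deletion changes a clustering much, then no trimming is needed. This condition refers to a single sample, and the constants in it are polynomial in the accuracy.

(d) On a connected homogeneous population, such as a sphere of any dimension, the trimmed output has at most one large cluster.

\medskip
Earlier convergence theorems concern particular schemes: single linkage \cite{Hartigan,CM10}, robust single linkage \cite{CD}, and kernel linkage \cite{RS}. They rely on regularity of a density, or on the sample being close to the population in a Hausdorff or Prokhorov distance, which can take a number of points exponential in the dimension. For methods that minimize an objective function, stability is analyzed in \cite{BvLP}, distribution-free certificates are given in \cite{MZ}, and algorithms that are replicable in the sense of \cite{ILPS} are constructed in \cite{EKMVZ}. We know of no earlier result that covers all functorial schemes.

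In method, the closest work is on percolation. Aldous \cite{Aldous} proves concentration of the time at which a giant component emerges in a general weighted graph. Easo and Hutchcroft \cite{EH} use concentration and Harris' inequality to prove uniqueness of the giant component on finite transitive graphs. Both papers use the structure of connected components, which a general scheme lacks. The principle that a monotone property either has a sharp threshold or is influenced by a bounded set of points is due to Friedgut and Bourgain \cite{Friedgut}. It motivated (a), although we do not use their theorems.

Section \ref{sec:defs} introduces the objects we study, with examples, and Section \ref{sec:results} states the theorems. Trimming is analyzed in Section \ref{sec:trim}, and the correlation inequality is proved in Section \ref{sec:harris}. The deterministic clusters are constructed in Section \ref{sec:templates}. Section \ref{sec:boot} treats the bootstrap and completes the proofs, and Section \ref{sec:disc} contains some closing comments.

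\section{Schemes and templates}\label{sec:defs}

\subsection{Definitions and Examples}
A \emph{population} is a standard Borel probability space $(Z,\mu)$, for instance a complete separable metric space with a Borel probability measure. A finite data set with the uniform measure is a population. A \emph{sample} is a finite family of points of $Z$, in which repeated points count as distinct \emph{members}. We write $S+z$ for $S$ with one more member, located at $z$.

\begin{Definition}
A \emph{monotone scheme} $C$ assigns to each sample $S$ a partition $C(S)$ of its members, so that the following hold.
\begin{enumerate}
\item $C$ commutes with relabelling the members, and $C(z_1,\dots,z_n)$ is a measurable function of $(z_1,\dots,z_n)$.
\item If $T\subseteq S$, then every block of $C(T)$ is contained in a block of $C(S)$.
\end{enumerate}
An ordered pair of members, not necessarily distinct, is \emph{joined} if both lie in one block.
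\end{Definition}

\begin{Example}
A scheme on finite metric spaces is \emph{I-functorial} \cite[\S6]{CM08} if every isometric embedding carries blocks into blocks. A measurable I-functorial scheme gives a monotone scheme on every metric population. So does each scale of a measurable functor from $\underline{\mathcal M}^{gen}$ or $\underline{\mathcal M}^{mon}$ to persistent sets, where these are the categories of finite metric spaces with all, respectively the injective, distance non-increasing maps.
\end{Example}

\begin{Example}
Keep the members that have at least $k$ members within distance $r$, cluster them by single linkage at a fixed threshold, and leave the others as singletons. This is a monotone scheme, and it includes the levels of robust single linkage \cite{CD}. Other examples are the components of the $k$-core of a fixed-radius neighborhood graph, and the representable schemes of \cite{CM13}.
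\end{Example}

We now say what it means for large clusters to be deterministic. The definition involves a tolerance $\eps$ and a reference sample size $N$.

\begin{Definition}
A \emph{template} is a finite, possibly empty, list of disjoint measurable \emph{regions} $Z_j\subseteq Z$, with a finite measure $\sigma_j$ concentrated on each $Z_j$, of total mass $s_j>0$. Let $A\subseteq Z$ be a measurable \emph{test set}. A partition of a sample \emph{follows the template on $A$} if it has distinct blocks $B_j$, one for each region, such that
\[
|B_j\setminus Z_j|\le\eps s_j,\qquad \big||B_j|-s_j\big|\le\eps s_j,\qquad \big||B_j\cap A|-\sigma_j(A)\big|\le\eps s_j,
\]
and every other block has at most $\eps N$ members.
\end{Definition}

We do not ask that $B_j$ contain all the members lying in $Z_j$. Even for single linkage on a square, at a supercritical threshold of order $N^{-1/2}$, the giant cluster misses a positive fraction of the points \cite{Penrose}.

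\subsection{Three obstructions}\label{sec:obstr}
The following examples explain the form of our theorems. In each, $\eps$ is small, $N$ is large, and we draw $n\in[N,2N]$ independent points.

\begin{Example}{\bf (Points must be deleted)}\label{ex:arc}
Let $\mu$ be uniform on a circle of length $1$. Call a point special if another lies within distance $N^{-2}$. Put all points within distance $1/10$ of a special point into one block, and leave the rest as singletons. This is functorial on $\underline{\mathcal M}^{mon}$. The number of close pairs is asymptotically Poisson with mean $(n/N)^2$. So with probability bounded below there is no large cluster, and with probability bounded below there is one, filling a uniformly random arc. The arc survives the deletion of a small \emph{random} fraction of the sample with probability close to $1$. Thus it is stable on average, and is nevertheless an artifact.
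\end{Example}

\begin{Example}{\bf (Some sample sizes must be excluded)}
Spread mass $2/3$ uniformly on $[0,1]$ and mass $1/3$ on $[3,4]$. Return one block if some $\lceil 2N/3\rceil$ points have diameter at most $1$, and singletons otherwise. This is again functorial on $\underline{\mathcal M}^{mon}$. For $n=N$ each outcome has probability tending to $1/2$, and the probability that a bounded number of deletions can change the outcome tends to $0$.
\end{Example}

\begin{Example}{\bf (Functoriality is needed)}
Let $\mu$ be uniform on $N$ unit intervals placed far apart. Form two blocks: the points that are alone in their interval, and all the others. Deleting $k$ points moves at most $k$ other points between the blocks, so this clustering is very robust. However, for any fixed set $A$, the two blocks have $e^{-n/N}n\mu(A)$ and $(1-e^{-n/N})n\mu(A)$ members in $A$, up to errors of order $\sqrt N$, by the bounded differences inequality. Hence no fixed regions separate them, even after a small constant fraction of the points is deleted.
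\end{Example}

\section{Results}\label{sec:results}

Fix an integer $M\ge1$ and $\eps,\delta\in(0,1/2]$. Let $c_0$ be a sufficiently large absolute constant, and put
\[
\theta=(\eps\delta/M)^{c_0},\qquad J=\lceil\theta^{-5}\rceil,\qquad \mathcal J=\{J+1,\dots,2J\}.
\]
Let $N\ge\theta^{-10}$ be an integer, let $L=3N$, and let $\mathcal N$ be the set of integers in $[N,(1+\delta)N]$.

Let $(Z,\mu)$ be any population and $C_1,\dots,C_M$ any monotone schemes on it, for example one hierarchical scheme at $M$ scales. All of these may depend on $N$. Write $E_k(S)$ for the set of pairs joined by $C_k(S)$, and put
\[
\Phi(S)=L^{-2}\sum_{k=1}^M|E_k(S)|.
\]
A \emph{system} consists of one template for each $k$. A sample $T$ follows the system on $A$ if each $C_k(T)$ follows its template on $A$. We let $S_n$ denote the first $n$ terms of a sequence of independent points with law $\mu$. A \emph{thinning} of a sample is obtained by deleting each member independently with probability $\theta$.

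\begin{Theorem}\label{thm:main}
For all but a fraction $\eps$ of the pairs $(n,i)\in\mathcal N\times\mathcal J$ there is a deterministic system with the following property. For each test set $A$, both statements below hold with probability at least $1-\eps$.
\begin{enumerate}
\item (Trimming) Every $U\subseteq S_n$ that minimizes $\Phi(S_n\setminus U)+2^{1-i}|U|$ has at most $M4^J$ members, and $S_n\setminus U$ follows the system on $A$.
\item (Bootstrap) Among $\lceil\exp(\theta^22^i)\rceil$ independent thinnings of $S_n$, any one with the least value of $\Phi$ follows the system on $A$.
\end{enumerate}
\end{Theorem}

The numbers of deleted points and of subsamples are bounded in terms of $\eps$, $\delta$ and $M$ alone. Neither procedure uses any knowledge of the population.

\begin{Remark}
The exceptional sizes can be avoided by discarding about a fraction $\delta$ of the data. Suppose two investigators hold independent samples of at least $(1+\delta)N$ points each. They agree on a uniformly random pair $(n,i)$, and each applies one of the procedures to the first $n$ points. For each test set, their outputs follow one and the same system with probability at least $1-3\eps$.
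\end{Remark}

The second theorem concerns the unmodified output. Call a sample $S$ \emph{resilient} if $\Phi(S\setminus U)\ge\Phi(S)-\theta^5$ whenever $|U|\le M\theta^{-10}$.

\begin{Theorem}\label{thm:cert}
For all but a fraction $\eps$ of the $n\in\mathcal N$ there is a deterministic system such that, for each test set $A$,
\[
\Prob\big(S_n\text{ is resilient and does not follow the system on }A\big)\le\eps .
\]
\end{Theorem}

\begin{Theorem}\label{thm:hom}
Suppose that a compact connected group acts continuously and transitively on a compact metric space $Z$, preserving $\mu$ and the schemes. Then the templates in Theorems \ref{thm:main} and \ref{thm:cert} can be chosen to have at most one region. If there is one, then $\mu(Z_1)\ge1-\eps$ and $\sigma_1$ is a multiple of $\mu|_{Z_1}$.
\end{Theorem}

Isometries preserve every I-functorial scheme. So on a sphere or a flat torus, with high probability, no two large clusters survive trimming, and a surviving one is spread evenly over the space.

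From now on all constants in $O(\cdot)$ are absolute. We put
\[
\omega=M\theta^{1/32},\qquad \xi=\omega^{1/8}.
\]
Taking $c_0$ large makes $M\xi/\eps^6$ and $M\theta^{1/8}/(\eps\delta)$ smaller than any prescribed absolute constant. We use this without further comment. For a real number $y$, we write $y_\pm=\max(\pm y,0)$.

\section{Trimming}\label{sec:trim}

\subsection{Approximate functoriality}
For $\lambda>0$ consider the usual Lipschitz regularization of $\Phi$,
\[
V_\lambda(S)=\min_{U\subseteq S}\big(\Phi(S\setminus U)+\lambda|U|\big).
\]
When $\lambda$ is fixed we write $V=V_\lambda$ and $\ell=2(V_{2\lambda}-V_\lambda)\ge0$. A \emph{trimming} of $S$ is a set $U$ that attains the minimum defining $V_{2\lambda}(S)$. The trimmed scheme need not be monotone, but $\ell$ bounds the failure.

\begin{Lemma}\label{lem:trim}
The following hold for all samples.
\begin{enumerate}
\item $0\le V_\lambda(S+z)-V_\lambda(S)\le\lambda$. Hence $\ell(S+z)\le\ell(S)+4\lambda$.
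\item A trimming $U$ of $S$ satisfies $2\lambda|U|\le\min(\ell(S),\Phi(S))$ and $|\Phi(S\setminus U)-V(S)|\le\ell(S)/2$.
\item Let $S\subseteq S'$ have trimmings $U$ and $U'$, and put $E_k=E_k(S\setminus U)$, $E_k'=E_k(S'\setminus U')$. Then
\begin{align*}
\loss&:=L^{-2}\sum_k|E_k\setminus E'_k|\le\ell(S'),\\
\gain&:=L^{-2}\sum_k|E'_k\setminus E_k|\le\ell(S')+2\big(V(S')-V(S)\big).
\end{align*}
\end{enumerate}
\end{Lemma}

\begin{proof}
For the lower bound in (1), intersect a minimizer for $S+z$ with $S$ and use the monotonicity of $\Phi$. For the upper bound, add $z$ to a minimizer for $S$.

For (2), we have $2\lambda|U|\le V_{2\lambda}(S)\le\Phi(S)$. Also $V(S)\le\Phi(S\setminus U)+\lambda|U|=V_{2\lambda}(S)-\lambda|U|$, so $2\lambda|U|\le\ell(S)$. The last assertion follows from $\Phi(S\setminus U)=V(S)+\ell(S)/2-2\lambda|U|$.

For (3), let $T=S\setminus(U\cup U')$. Then $E_k(T)\subseteq E_k\cap E'_k$. By minimality of $U$ we have $\Phi(T)\ge\Phi(S\setminus U)-2\lambda|U'|$, so $\loss\le2\lambda|U'|\le\ell(S')$. The same inequality gives
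\[
\gain\le\Phi(S'\setminus U')-\Phi(T)\le V_{2\lambda}(S')-\Phi(S\setminus U).
\]
By (2) and (1), $\Phi(S\setminus U)\ge2V(S)-V_{2\lambda}(S)\ge2V(S)-V_{2\lambda}(S')$. Thus $\gain\le2V_{2\lambda}(S')-2V(S)$, which is the stated bound.
\end{proof}

Part (3) includes the case $S=S'$, where it compares two trimmings of one sample.

\subsection{Good parameters}
Let $S(t)$ consist of the first $K$ points of our sequence, where $K$ is an independent Poisson variable of mean $t$. This is a Poisson process of intensity $t\mu$. In a thinning of it, the retained and the deleted members form independent Poisson processes. We use the following standard facts \cite[Chapters 4, 18--20]{LP17}, for functions bounded by a polynomial in the sample size. Here $S=S(t)$ and $D_zf(S)=f(S+z)-f(S)$.
\begin{itemize}
\item (Mecke) Summing over distinct members,
\[
\E\sum_{x_1,\dots,x_q\in S}h(x_1,\dots,x_q;S)=t^q\int\E\, h(z_1,\dots,z_q;S+z_1+\dots+z_q)\,d\mu^q .
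\]
\item (Derivative) $\frac{d}{dt}\E f=\int\E D_zf\,d\mu=t^{-1}\Cov(|S|,f)$.
\item (Poincar\'e) $\Var f\le t\int\E(D_zf)^2\,d\mu$.
\item (Harris) Two increasing functions of $S$ have nonnegative covariance.
\end{itemize}
For $n\in\mathcal N$, each of the events $|S(n)|\ge n$ and $|S(n)|\le n$ has probability at least $1/3$ and is independent of $S_n$. Hence
\begin{equation}\label{eq:depoisson}
\E f(S_n)\le3\,\E f(S(n))\quad\text{if $f\ge0$ is increasing or decreasing.}
\end{equation}

Put $v_\lambda(t)=\E V_\lambda(S(t))$. It is increasing in $t$ and in $\lambda$, and $0\le v_\lambda(t)\le M(t^2+t)/L^2\le M$ for $t\le2N$.

\begin{Definition}
A pair $(n,\lambda)$ with $n\in\mathcal N$ and $0<\lambda\le\theta^{10}$ is \emph{good} if
\begin{description}
\item[(I)] $v_\lambda(n)-v_\lambda((1-2\theta)n)\le\theta^{7/8}$;
\item[(II)] each of $V_\lambda(S(n))$, $V_{2\lambda}(S(n))$ and $V_\lambda(S((1-\theta)n))$ has variance at most $\theta^9$;
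\item[(III)] $\E\,\ell(S(n))\le\theta^4$.
\end{description}
\end{Definition}

\begin{Lemma}\label{lem:good}
For each $\lambda\le\theta^{10}$, conditions {\rm(I)} and {\rm(II)} hold for all but a fraction $\eps/2$ of the $n\in\mathcal N$. The pair $(n,2^{-i})$ is good for all but a fraction $\eps$ of the $(n,i)\in\mathcal N\times\mathcal J$.
\end{Lemma}

\begin{proof}
Note that $|\mathcal N|\ge\delta N$. With $d=\lceil4\theta N\rceil$, the left side of (I) is at most $v_\lambda(n)-v_\lambda(n-d)$. These differences sum over $\mathcal N$ to at most $dM$. So (I) fails for a fraction $O(M\theta^{1/8}/\delta)$.

By Lemma \ref{lem:trim}(1) and the Poincar\'e inequality, $\Var V_\lambda(S(t))\le\lambda t\,v_\lambda'(t)$. By the derivative formula, $e^tv'_\lambda(t)$ is a power series with nonnegative coefficients, so $v_\lambda'(t)\le e\,(v_\lambda(t+1)-v_\lambda(t))$. Hence each variance in (II) sums over $\mathcal N$ to $O(\lambda NM)$, and (II) fails for a fraction $O(M\theta/\delta)$.

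Finally, $2^{-i}\le\theta^{10}$ for $i\in\mathcal J$. For fixed $n$, the left sides of (III) for $\lambda=2^{-i}$ form a telescoping sum, which is at most $2M$. So (III) fails for a fraction at most $2M/(J\theta^4)\le2M\theta$ of the $i$.
\end{proof}

Let $\Omega$ be the event that $|V_{\lambda'}(T)-v_{\lambda'}(n)|\le\theta^{17/4}$ for both $T\in\{S_n,S(n)\}$ and both $\lambda'\in\{\lambda,2\lambda\}$. Apply \eqref{eq:depoisson} to $(V_{\lambda'}-v_{\lambda'}(n))_\pm^2$ and use Chebyshev's inequality. We find that under (II),
\begin{equation}\label{eq:Omega}
\Prob(\Omega)=1-O(\theta^{1/2}),\quad\text{and on $\Omega$ both samples satisfy}\quad|\ell(T)-\E\,\ell(S(n))|\le4\theta^{17/4}.
\end{equation}

\section{Correlation of almost monotone functions}\label{sec:harris}

In this section $S$ is a Poisson process on $Z$ with finite intensity measure $\nu$, and $S^-$ is a thinning of $S$. For a measurable function $f$ from samples to $[0,1]$, define
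\begin{gather*}
\up(f)=\theta^{-1}\E\big(f(S)-f(S^-)\big)_+,\qquad\down(f)=\theta^{-1}\E\big(f(S)-f(S^-)\big)_-,\\
\defect(f)=\theta^{1/4}\big(\up(f)+8\big)+\sqrt{\down(f)}.
\end{gather*}
Approximate correlation inequalities for exactly monotone functions under conditioned measures appear in \cite{FF,MW}. We need instead to keep the measure and relax the monotonicity.

\begin{Proposition}\label{prop:harris}
For all such $f$ and $g$,
\[
\Cov\big(f(S),g(S)\big)\ge-\sqrt{\defect(f)}-\sqrt{\defect(g)}.
\]
\end{Proposition}

\begin{proof}
Give each member an independent uniform arrival time in $[0,1]$. Let $(\mathcal F_s)$ be the resulting filtration, which does not record the thinning, and let $\hat\eta$ be the compensated Poisson measure on $[0,1]\times Z$. By the martingale representation theorem \cite{LP11},
\[
f(S)=\E f(S)+\int a\,d\hat\eta,
\]
where $a(s,z)\in[-1,1]$ is a predictable version of $\E[D_zf(S)\mid\mathcal F_{s-}]$. Put
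\[
Q_s=\int_0^s\!\!\int a_-^2\,d\nu\,ds',\qquad u(s,z)=a_-(s,z)\one[Q_s<1],\qquad q_f=\iint u^2\,d\nu\,ds=\min(Q_1,1).
\]

\smallskip
\noindent{\bf Claim:} $\E q_f\le\defect(f)$.

\smallskip
Let
\[
Y=\sum_{(s,z)\in S\setminus S^-}u(s,z)-\theta\iint u\,d\nu\,ds .
\]
Averaging over the thinning gives $\E[Y\mid\mathcal F_1]=\theta\int u\,d\hat\eta$. By the It\^o isometry,
\[
\E[f(S)Y]=\theta\,\E\iint au\,d\nu\,ds=-\theta\,\E q_f .
\]

Now condition instead on $S^-$ and its arrival times. The deleted members form a Poisson process of intensity $\theta\,ds\,d\nu$, the function $u$ is predictable for it, and $Y$ is the compensated integral of $u$. Therefore $\E[f(S^-)Y]=0$ and $\E Y^2\le\theta$. For $c\ge0$, the variable
\[
\exp\Big(-cY-\theta\iint(e^{-cu}-1+cu)\,d\nu\,ds\Big)
\]
is the final value of an exponential martingale, so it has mean $1$. Since $e^{-y}-1+y\le y^2/2$ for $y\ge0$, and $q_f\le1$, we get $\E e^{-cY}\le e^{\theta c^2/2}$. Thus $\Prob(Y<-y)\le e^{-y^2/(2\theta)}$, and $\E Y_-^4\le8\theta^2$.

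Let $\Delta=f(S)-f(S^-)$. Since $|\Delta|\le1$, we have $\Delta_+Y_-\le\theta^{1/4}\Delta_++\theta^{-3/4}Y_-^4$. Hence
\[
\theta\,\E q_f=-\E[\Delta Y]\le\E[\Delta_+Y_-]+\E[\Delta_-Y_+]\le\theta^{5/4}\big(\up(f)+8\big)+\sqrt{\theta\down(f)}\,\sqrt\theta .
\]
This proves the claim.

Let $b$ and $q_g$ be the corresponding objects for $g$. Let $\tau$ be the first time at which the process $Q$ of either function reaches $1$, with $\tau=1$ if there is none. Then
\[
\Cov(f,g)=\E\int_0^\tau\!\!\int ab\,d\nu\,ds+\E\Cov(f,g\mid\mathcal F_\tau).
\]
We have $ab\ge-a_-|b|-b_-|a|$. Also $\E\iint a^2=\Var f\le1/4$, and likewise for $b$. By Cauchy--Schwarz, the first term is at least $-\frac12(\sqrt{\E q_f}+\sqrt{\E q_g})$. The second is at least $-\frac14\Prob(\tau<1)\ge-\frac14(\E q_f+\E q_g)$. As $q_f,q_g\le1$, the claim gives the result.
\end{proof}

\section{Construction of the templates}\label{sec:templates}

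\begin{Proposition}\label{prop:template}
Let $(n,\lambda)$ be good and let $1\le k\le M$. There is a template such that, for each test set $A$, the following holds with probability $1-O(\xi)$. Suppose $\Pi$ is a partition of a subfamily of $S_n$, and that for some trimming $U$ of $S_n$ the set of pairs joined by $\Pi$ differs from $E_k(S_n\setminus U)$ in at most $\xi L^2$ elements. Then $\Pi$ follows the template on $A$.
\end{Proposition}

\begin{proof}
We work with $S=S(n)$ until the last step. For every sample that occurs we choose a trimming uniformly at random, and expectations include this choice.

We regard a partition of a subfamily as its set $E$ of joined pairs. We write $x\sim y$ for $(x,y)\in E$, and put
\[
m(x)=\min\big(1,L^{-1}\#\{y:x\sim y\}\big).
\]
Members outside the subfamily have $m(x)=0$. For two such relations $E$ and $E'$,
\begin{equation}\label{eq:mass}
\sum_x\big(m(x)-m'(x)\big)_+\le|E\setminus E'|/L .
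\end{equation}
Unless stated otherwise, $E=E_k(S\setminus U)$ for the chosen trimming $U$. The symbols $E^-,\sim^-,m^-$ refer in the same way to a thinning $S^-$ of $S$ and its own trimming.

Since $n\le L/2$, we have $\E[(|S|/L)^3;\,|S|>L]=O(1/N)=O(\theta^{10})$. When estimating expectations of normalized sums over at most three members, we may therefore assume $|S|\le L$, at an additive cost of $O(\theta^{10})$.

Apply Lemma \ref{lem:trim}(3) to $S^-\subseteq S$. By (I) and (II), the difference $V(S)-V(S^-)$ has mean at most $\theta^{7/8}$ and variance at most $4\theta^9$. Together with (III), this gives
\begin{equation}\label{eq:moments}
\E\,\loss\le\theta^4,\qquad\E\,\gain=O(\theta^{7/8}),\qquad\E\min(\gain,1)^2=O(\theta^{7/4}).
\end{equation}

\medskip
\noindent{\bf Step 1: a fixed relation predicts which pairs are joined.}
For measurable $H\subseteq Z\times Z$ put
\[
D(H)=L^{-2}\sum_{x\ne y}m(x)m(y)\,\big|\one_H(x,y)-\one[x\sim y]\big| .
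\]
We find a symmetric $H$ with $\E D(H)=O(\theta^{1/32})$. Let
\[
F(x,y)=\one[x\sim y],\qquad G(x,y)=m(x)m(y)\one[x\not\sim y],
\]
and define $F^-,G^-$ from $E^-$. Let $\langle\cdot\rangle$ denote $L^{-2}$ times the sum over distinct $x,y\in S^-$. When $|S|\le L$, we claim that
\begin{equation}\label{eq:four}
\begin{aligned}
\langle(F-F^-)_+\rangle&\le\gain,&\qquad\langle(G-G^-)_+\rangle&\le2\,\gain+\loss,\\
\langle(F-F^-)_-\rangle&\le\loss,&\langle(G-G^-)_-\rangle&\le2\,\loss+\min(\gain,1)^2 .
\end{aligned}
\end{equation}
All but the last follow directly from the definitions and \eqref{eq:mass}. For the last, let $E^0=E\cap E^-$, which is again a partition of a subfamily. Then
\[
G^-(x,y)-G(x,y)\le(m^--m^0)(x)+(m^--m^0)(y)+m^0(x)m^0(y)\one[x\not\sim^0y,\ x\sim y].
\]
The first two terms contribute at most $2\,\loss$. The third contributes at most $\sum(|B||B'|/L^2)^2$, where the sum is over ordered pairs of distinct blocks of $E^0$ that lie in one block of $E$. Over the same pairs, $\sum|B||B'|/L^2\le\min(\gain,1)$. This proves \eqref{eq:four}.

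For $z,z'\in Z$ and a sample $T$, evaluate $F$ and $G$ at the two new members of $T+z+z'$, and average over the trimmings of that sample. Call the results $f_{zz'}(T)$ and $g_{zz'}(T)$. Use Jensen's inequality and the Mecke formula for $S^-$, whose mean size is at least $L/6$. By \eqref{eq:moments} and \eqref{eq:four}, both families of functions satisfy
\[
\int\up\,d\mu^2=O(\theta^{-1/8}),\qquad\int\down\,d\mu^2=O(\theta^{3/4}),\qquad\text{and so}\qquad\int\defect\,d\mu^2=O(\theta^{1/8}).
\]
The product $f_{zz'}g_{zz'}$ is at most the probability that the two new members are joined under one random trimming and not under an independent one. By the Mecke formula and Lemma \ref{lem:trim}(3),
\[
\int\E[f_{zz'}(S)g_{zz'}(S)]\,d\mu^2\le(L/n)^2\,\E\,\ell(S)=O(\theta^4).
\]
Put $\kappa(z,z')=\E f_{zz'}(S)$ and $\gamma(z,z')=\E g_{zz'}(S)$. Proposition \ref{prop:harris} now gives $\int\kappa\gamma\,d\mu^2=O(\theta^{1/16})$. Let $H=\{\kappa>\theta^{1/32}\}$. By the Mecke formula again,
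\[
\E D(H)\le\int_{H^c}\kappa\,d\mu^2+\int_H\gamma\,d\mu^2=O(\theta^{1/32}).
\]

\medskip
\noindent{\bf Step 2: linear statistics are concentrated.}
For measurable $h:Z\to[0,1]$ put $\Lambda(h)=L^{-1}\sum_xh(x)m(x)$. Define a measure $w$ by $\int h\,dw=\E\Lambda(h)$, so that $w(Z)\le1$. We show that
\begin{equation}\label{eq:linear}
\E\Big|\Lambda(h)-\int h\,dw\Big|=O(\omega).
\end{equation}
The argument is the standard domination of variances under positive correlation, cf.\ \cite{Newman}.

For a sample $T$, let $X(T)$ be the average over trimmings $U$ of $L^{-2}\sum_{(x,y)\in E_k(T\setminus U)}h(x)$. Let $X'(T)$ be the average of $\Phi(T\setminus U)$, minus $X(T)$. Both count joined pairs with fixed weights in $[0,1]$. So on passing from $S^-$ to $S$, each rises by at most the average gain and falls by at most the average loss. By \eqref{eq:moments}, the functions $f=\min(X/M,1)$ and $g=\min(X'/M,1)$ have $\defect=O(\theta^{1/8})$.

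When $|S|\le L$ the truncations have no effect, and $|f+g-V(S)/M|\le\ell(S)$ by Lemma \ref{lem:trim}(2). By (II) and (III),
\[
\Var(f+g)\le2\,\E|f+g-v_\lambda(n)/M|=O(\theta^4).
\]
Proposition \ref{prop:harris} gives $\Var f\le\Var(f+g)-2\Cov(f,g)=O(\theta^{1/16})$. Finally, $|\Lambda(h)-Mf|\le\ell(S)$ when $|S|\le L$, by Lemma \ref{lem:trim}(3). This proves \eqref{eq:linear}.

\medskip
\noindent{\bf Step 3: products factorize.}
For $q\le3$ and measurable $\varphi:Z^q\to[0,1]$, we claim that
\begin{equation}\label{eq:factor}
\E\Big[L^{-q}\sum_{x_1,\dots,x_q\text{ distinct}}\varphi(x_1,\dots,x_q)\,m(x_1)\cdots m(x_q)\Big]=\int\varphi\,dw^q+O(\omega).
\end{equation}
For $q=1$ this is the definition of $w$. For $q>1$, apply the Mecke formula to the first $q-1$ members. The left side becomes
\[
(n/L)^{q-1}\int\E\Big[m'(z_1)\cdots m'(z_{q-1})\cdot L^{-1}\sum_{x\in S}\varphi(\mathbf z,x)m'(x)\Big]\,d\mu^{q-1}(\mathbf z),
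\]
where $m'$ refers to $S+z_1+\dots+z_{q-1}$. By \eqref{eq:mass} and Lemma \ref{lem:trim}, we have $L^{-1}\sum_{x\in S}|m'(x)-m(x)|\le2\ell(S)+20\lambda$. So by \eqref{eq:linear}, the normalized inner sum is within $O(\omega)$, in $L^1$, of the number $\int\varphi(\mathbf z,\cdot)\,dw\in[0,1]$. Substitute this number and apply the Mecke formula in reverse. This reduces \eqref{eq:factor} to the case $q-1$.

\medskip
\noindent{\bf Step 4: the regions.}
Let $\varphi(z,z',z'')$ be the indicator that $(z,z'),(z,z'')\in H$ and $(z',z'')\notin H$. Since $\sim$ is symmetric and transitive, every triple of members with $\varphi=1$ contains a pair on which $H$ and $\sim$ disagree. By Step 1 and \eqref{eq:factor}, $\int\varphi\,dw^3=O(\omega)$.

We now use pivots, as in correlation clustering \cite{ACN}. Put
\[
\beta(z)=\int\big(\varphi(z,\cdot,\cdot)+\varphi(\cdot,z,\cdot)\big)\,dw^2,\qquad H(z)=\{z':(z,z')\in H\}.
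\]
Start with $W=\{\beta\le\sqrt\omega\}$, whose complement has $w$-measure $O(\sqrt\omega)$. As long as some $z\in W$ has $w(H(z)\cap W)\ge\omega^{1/4}$, make $H(z)\cap W$ the next set $Z_j$ and remove it from $W$. This produces at most $\omega^{-1/4}$ disjoint sets. Let $H^*=\bigcup_jZ_j\times Z_j$.

Among the pairs that leave $W\times W$ at one step, those on which $H$ and $H^*$ disagree have $w^2$-measure at most $2\beta(z)\le2\sqrt\omega$. At the end, $H\cap(W\times W)$ has measure at most $\omega^{1/4}$. Hence
\begin{equation}\label{eq:Hstar}
w^2(H\triangle H^*)=O(\omega^{1/4}).
\end{equation}
By Step 1 and the case $q=2$ of \eqref{eq:factor}, $\E D(H^*)=O(\omega^{1/4})$.

Let $\alpha=\eps/6$, and call $j$ \emph{large} if $w(Z_j)\ge\alpha^2$. The template consists of the $Z_j$ with $j$ large, and the measures
\[
\sigma_j=\frac{L}{\sqrt{w(Z_j)}}\;w|_{Z_j},\qquad s_j=L\sqrt{w(Z_j)}\ge\alpha L .
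\]

\medskip
\noindent{\bf Step 5: the blocks follow the template.}
Fix $A$. By \eqref{eq:Omega}, \eqref{eq:linear} and Markov's inequality, the following hold together with probability $1-O(\xi)$: the event $\Omega$ occurs, $|S|\le L$, $D(H^*)\le\xi$, and for every $j$
\[
|\Lambda(\one_{Z_j})-w(Z_j)|\le\xi,\qquad|\Lambda(\one_{Z_j\cap A})-w(Z_j\cap A)|\le\xi .
\]
Assume this, and let $\Pi$ be as in the statement. One of $S_n$ and $S$ contains the other, and both lie in $S_L$. By Lemma \ref{lem:trim}(3), \eqref{eq:Omega} and (III), any trimmed clusterings of the two differ in $O(\theta^4)L^2$ pairs. So $\Pi$ differs from $E$ in $O(\xi)L^2$ pairs. By \eqref{eq:mass}, the bounds above hold with $O(\xi)$ in place of $\xi$ when $D$ and $\Lambda$ are computed from $\Pi$.

For a block $B$ of $\Pi$, put $b_B=|B|/L$, $b_{Bj}=|B\cap Z_j|/L$ and $c_{Bj}=b_Bb_{Bj}$. Diagonal pairs contribute at most $1/L$, so the bounds read
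\begin{equation}\label{eq:blocks}
\sum_Bb_B^2\Big(b_B^2-\sum_jb_{Bj}^2\Big)=O(\xi),\qquad\sum_{B\ne B'}c_{Bj}c_{B'j}=O(\xi),\qquad\sum_Bc_{Bj}=w(Z_j)+O(\xi).
\end{equation}
Since $\sum_jb_{Bj}^2\le b_B\max_jb_{Bj}$, the first bound shows that each block with $b_B\ge\alpha/2$ has an index $j(B)$ with
\begin{equation}\label{eq:inside}
b_B-b_{B,j(B)}=O(\xi/\alpha^3).
\end{equation}

For each large $j$, let $B_j$ maximize $c_{Bj}$. The second sum in \eqref{eq:blocks} is at least $(\sum_Bc_{Bj})(\sum_{B\ne B_j}c_{Bj})$. Hence
\begin{equation}\label{eq:dominant}
\sum_{B\ne B_j}c_{Bj}=O(\xi/\alpha^2),\qquad c_{B_j,j}=w(Z_j)+O(\xi/\alpha^2).
\end{equation}
In particular $b_{B_j}\ge\alpha/2$ and $b_{B_j,j}\ge\alpha^2/4$, which forces $j(B_j)=j$. So the $B_j$ are distinct. By \eqref{eq:inside} and \eqref{eq:dominant},
\[
|B_j\setminus Z_j|=O(\xi/\alpha^3)L,\qquad|B_j|=s_j+O(\xi/\alpha^4)L .
\]
By \eqref{eq:dominant} and the bound on $\Lambda(\one_{Z_j\cap A})$, we also have $b_{B_j}|B_j\cap Z_j\cap A|/L=w(Z_j\cap A)+O(\xi/\alpha^2)$. This gives $|B_j\cap A|=\sigma_j(A)+O(\xi/\alpha^4)L$. All three errors are at most $\eps\alpha L\le\eps s_j$.

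Finally, let $B$ be a block with more than $\eps N=2\alpha L$ members. By \eqref{eq:inside}, $c_{B,j(B)}\ge3\alpha^2$. Then $j(B)$ is large by \eqref{eq:blocks}, and $B=B_{j(B)}$ by \eqref{eq:dominant}.
\end{proof}

\section{The bootstrap, and proofs of the theorems}\label{sec:boot}

We now show that the finest of many thinnings imitates a trimming. There must be enough thinnings for one of them to omit the whole trimming, and few enough that none of them has an unusually small value of $V$.

\begin{Lemma}\label{lem:boot}
Let $(n,\lambda)$ be good, and let $U$ be a trimming of $S_n$. Draw $R=\lceil\exp(\theta^2/\lambda)\rceil$ independent thinnings of $S_n$. With probability $1-O(\theta^{1/2})$, any $S^*$ among them with the least value of $\Phi$ satisfies
\[
|E_k(S^*)\triangle E_k(S_n\setminus U)|=O(\theta^{1/2})L^2\quad\text{for all }k .
\]
\end{Lemma}

\begin{proof}
We first bound the lower tail of $V$, by a differential inequality of the kind used in \cite{GP}. Let $v_*=v_\lambda((1-2\theta)n)-\theta^{1/2}$ and $\pi(t)=\Prob(V(S(t))\le v_*)$. By Lemma \ref{lem:trim}(1), the function $|S|-V(S)/\lambda$ is increasing and $\one[V\le v_*]$ is decreasing. For $t\ge(1-2\theta)n$, Harris' inequality gives
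\[
t\pi'(t)=\Cov\big(|S(t)|,\one[V\le v_*]\big)\le\lambda^{-1}\Cov\big(V,\one[V\le v_*]\big)\le-\lambda^{-1}\theta^{1/2}\pi(t).
\]
Hence $\pi((1-\theta)n)\le\exp(-\theta^{3/2}/\lambda)$. The probability that a thinning of $T$ has $V\le v_*$ is a decreasing function of $T$. So by \eqref{eq:depoisson}, all $R$ thinnings have $V>v_*$, except with probability at most $3R\exp(-\theta^{3/2}/\lambda)=O(\theta)$.

On $\Omega$ we have $\ell(S_n)\le2\theta^4$, so $|U|\le\theta^4/\lambda$. A thinning omits all of $U$ with probability $\theta^{|U|}\ge\exp(-\theta^3/\lambda)$. Some thinning therefore does so, except with probability at most $\exp(-R\theta^{|U|})=O(\theta)$.

When all these events occur, Lemma \ref{lem:trim}(2) and (I) give
\[
\Phi(S^*)\le\Phi(S_n\setminus U)\le v_\lambda(n)+\theta,\qquad\Phi(S^*\setminus U)\ge V(S^*)-\lambda|U|\ge v_\lambda(n)-O(\theta^{1/2}).
\]
The result follows, since $E_k(S^*\setminus U)\subseteq E_k(S^*)\cap E_k(S_n\setminus U)$ for every $k$.
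\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=2^{-i}$. By Lemma \ref{lem:good} we may assume that $(n,\lambda)$ is good. Take the $M$ templates of Proposition \ref{prop:template}. The sets $U$ in (1) are the trimmings of $S_n$, and $|U|\le\Phi(S_n)/(2\lambda)\le M4^J$. The proposition applies directly to $C_k(S_n\setminus U)$. It applies to $C_k(S^*)$ by Lemma \ref{lem:boot}. The total probability of failure is $O(M\xi)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
Put $\lambda=\theta^{10}$. By Lemma \ref{lem:good} we may assume (I) and (II). Since $\Phi(S_n)\le M$, the minimizers for $V_\lambda(S_n)$ and $V_{2\lambda}(S_n)$ have at most $M\theta^{-10}$ members. If $S_n$ is resilient, then $\Phi(S_n)-\theta^5\le V_\lambda(S_n)\le V_{2\lambda}(S_n)\le\Phi(S_n)$, so $\ell(S_n)\le2\theta^5$.

Suppose (III) fails. By \eqref{eq:Omega}, $\ell(S_n)\ge\theta^4/2$ on $\Omega$. So $S_n$ is resilient with probability $O(\theta^{1/2})\le\eps$, and the empty templates will do.

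Suppose (III) holds, and take the templates of Proposition \ref{prop:template}. If $S_n$ is resilient and $U$ is a trimming, then $E_k(S_n)$ and $E_k(S_n\setminus U)$ differ in at most $\theta^5L^2$ pairs. The proposition therefore applies to $C_k(S_n)$, and the probability of failure is again $O(M\xi)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
In the proof of Proposition \ref{prop:template}, the relation $H$ and the measure $w$ are invariant under the group. So $w$ is a multiple of $\mu$, and \eqref{eq:Hstar} gives $w^2(H^*\triangle gH^*)=O(\omega^{1/4})$ for every group element $g$. Let $j$ be large, and put $\rho(g)=\mu(Z_j\cap gZ_j)/\mu(Z_j)$. The set $(Z_j\cap gZ_j)\times(Z_j\setminus gZ_j)$ lies in $H^*\setminus gH^*$. Hence
\[
\rho(g)\big(1-\rho(g)\big)=O(\omega^{1/4}/\alpha^4)\le\eps/4 .
\]
The function $\rho$ is continuous, equals $1$ at the identity, and never equals $1/2$. By connectedness $\rho>1/2$ everywhere, and therefore $\rho\ge1-\eps/2$. Its average with respect to Haar measure is $\mu(Z_j)$. So $\mu(Z_j)\ge1-\eps/2>1/2$, and at most one $j$ is large.
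\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that functoriality, which was introduced as a structural axiom, carries a statistical guarantee by itself. The proof never uses the metric. It uses only that adding points cannot split a cluster, and this is why the dimension plays no role.

The results confirm the expectation in \cite[\S6]{CM08} that functoriality makes the bootstrap meaningful, though by a different procedure from the zigzag diagrams proposed there. Example \ref{ex:arc} shows that agreement with a \emph{typical} thinning does not certify a clustering. The informative thinning is the one that breaks the clusters most.

The theorems have limits. They concern only clusters that contain a fixed fraction of the sample. The template may be empty, it may depend on $n$ and on the price of a deletion, and we do not assert that it converges as $n\to\infty$. The constants are far too large for direct use. They are polynomial in $M/(\eps\delta)$ in Theorem \ref{thm:cert}, but in Theorem \ref{thm:main} the number of deleted points is exponential in such a polynomial, and the number of subsamples is doubly exponential. The first exponential comes only from the search for a price satisfying (III). We do not know whether polynomially many deletions always suffice.

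\end{document}
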